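# The sharp worst-case cost of stiffness for Laplace-based solvers of Bingham flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented Lagrangian, dual FISTA and semi-exact methods for viscoplastic flows alternate constant-coefficient Laplace or Stokes solves with pointwise operations. We determine the best worst-case accuracy of such methods in the presence of a zero order term $\alpha u$, as in an implicit time step. We consider a Bingham fluid of viscosity $\eta>0$, incompressible or not, in any fixed bounded domain of dimension at least two. The load is the divergence of a field bounded by twice the yield stress, and $(\alpha+\eta)u$ is bounded in $L^2$. A method may use any Lipschitz pointwise maps of bounded size, and may adapt them continuously to computed norms. After $k$ rounds of solves, the optimal error on $(\alpha+\eta)u$ is of order $\min(1,\sqrt{1+\alpha/\eta}/k)$. The lower bound already holds for one fixed smooth average of the velocity, and it persists on sufficiently fine meshes. Thus no method of this class converges uniformly in the time step over these loads. The bound applies to the adaptive algorithm SEAR of Bouchut and Maltese, and an averaged form of their semi-exact method attains the optimal order.

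**2020 Mathematics Subject Classification.** 65K15, 76A05, 65Y20, 35B27.

**Keywords.** Bingham fluid, semi-exact method, stiffness, complexity lower bound, laminates, martingale transforms.

## 1. Introduction

One implicit time step for a Bingham fluid consists in solving

$$\alpha u-\operatorname{div}\sigma=f,\qquad \sigma\in\partial F(Du)\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,\tag{1.1}$$

$$F(\gamma)=\sigma_{yield}|\gamma|+\frac\eta2|\gamma|^2,\qquad \sigma_{yield}>0,\quad\eta>0,\tag{1.2}$$

possibly with the constraint $\operatorname{div}u=0$ and a pressure. Here $\Omega\subset\mathbb R^N$ is a nonempty bounded open set, $N\ge2$, $Du$ is the symmetric gradient, and $\alpha=1/\delta t$. For a fluid starting from rest, $\alpha u$ is the acceleration. Steady flows correspond to $\alpha=0$.

Several solvers reduce (1.1) to a sequence of linear problems with constant coefficients. They include the augmented Lagrangian method [12], the accelerated dual method FISTA* [2, 13], and the semi-exact method of Bouchut and Maltese [3]. The best error bound proved for them after $k$ iterations is $O(1/k)$.

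Bouchut and Maltese point out that small time steps are particularly demanding, since $\alpha u$ has to be computed accurately [3, Remark 2.13]. For a linear law, their method converges at a rate independent of $\alpha$ [3, Proposition 2.2]. With a yield stress and large $\alpha$, their adaptive algorithm SEAR is much faster than FISTA* in numerical tests. One may therefore ask whether a better parameter rule, or another iteration built from the same operations, can remove the dependence on $\alpha$.

We show that this is impossible in the worst case. Consider loads $f=-\operatorname{div}g$ with $|g|\le2\sigma_{yield}$, and the methods of Definition 2.2. The number of rounds of solves that is necessary and sufficient to compute $(\alpha+\eta)u/\sigma_{yield}$ with a small error $\epsilon$ is of order

$$\frac1\epsilon\sqrt{1+\frac\alpha\eta}.\tag{1.3}$$

This remains true if the quantity to be computed is known to be bounded in $L^2$, and if only one fixed average of it is required. In particular, a fixed small error on the acceleration costs of order $\delta t^{-1/2}$ rounds.

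Lower bounds for convex minimization go back to Nemirovski and Yudin [9]. The closest results that we know are those of Ouyang and Xu [10], who obtain an error of order $1/k$ for strongly convex problems with affine constraints, and of Woodworth and Srebro [14], who allow proximal oracles. In these works the matrices or functions are designed to defeat the algorithm. They do not apply to (1.1), where the law, the operator and the domain are fixed, and where the linear problem is inverted exactly. Here only the load can be chosen, and the algorithm may combine its fields nonlinearly at each point.

We construct two loads that $k$ rounds of solves cannot tell apart. Both create thin layers that are alternately rigid and at the yield limit. Tension in the rigid layers balances the fluctuations of the load, except those whose wave vector is normal to the layers. Only the first load contains such a fluctuation, and it produces a slip. The algorithm misses this slip because it sees only $O(k)$ angular moments of the fluctuations. A herringbone arrangement of the layers then acts as a lever, through which the slip drives a macroscopic motion against the term $\alpha u$.

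The passage from Fourier multipliers to martingale transforms through separated frequencies is due to Bourgain [4]. Geiss, Montgomery-Smith and Saksman [6] relate such multipliers to transforms of Brownian integrals. Section 3 adapts these ideas in the language of multiscale convergence [1]. Iterated laminates [8] and the link between Krylov methods and moments [7] are also classical. The new ingredients are a bound on the angular degree that survives nonlinear pointwise operations (Lemma 4.1), and the viscoplastic construction.

## 2. Laplace-based methods and their optimal rate

### 2.1. Setting

Rescaling the unknowns, and replacing $\alpha$ by $\alpha/\eta$, we take $\sigma_{yield}=\eta=1$. We set

$$s=1+\alpha .$$

Let $\mathcal S_N$ be the space of symmetric matrices with the Frobenius norm. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2$. The space $V$ is either $H^1_0(\Omega,\mathbb R^N)$ or its divergence-free subspace. It satisfies the Poincaré–Korn inequality $\lambda_{min}\|v\|^2\le\|Dv\|^2$.

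For $f=-\operatorname{div}g$, the problem is to find $u\in V$ and $\sigma\in L^2(\Omega,\mathcal S_N)$ such that

$$\sigma\in\partial F(Du)\ \text{ a.e.},\qquad \alpha\langle u,w\rangle+\langle\sigma,Dw\rangle=\langle g,Dw\rangle\quad\forall w\in V.\tag{2.1}$$

A solution exists, and $u=u(g)$ is unique [5]. Taking $w=u$ and using the form of $\partial F$ gives

$$\|Du\|\le\|g\|,\qquad|\sigma|\le1+|Du|.\tag{2.2}$$

Our class of loads is

$$\mathcal G_\alpha=\big\{g\in C_c^\infty(\Omega,\mathcal S_N)\ ;\ |g|\le2,\ \ s\|u(g)\|\le1\big\}.\tag{2.3}$$

### 2.2. Schemes and methods

Given $\mu\ge0$, a vector field $b$ and a matrix field $\tau$, a *solve* returns the $v\in V$ such that

$$\mu\langle v,w\rangle+\langle Dv,Dw\rangle=\langle b,w\rangle+\langle\tau,Dw\rangle\quad\forall w\in V.\tag{2.4}$$

Any positive constant viscosity reduces to this form by division.

Let $L\ge1$ be an integer. A map $\Phi(x,z)$, with $x\in\overline\Omega$ and $z$ in a Euclidean space, is *admissible* if it is $L$-Lipschitz and $|\Phi(x,0)|\le L$. In given dimensions, admissible maps form a compact set for locally uniform convergence.

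**Definition 2.1** (Scheme). A scheme of depth $k$ and size $L$ consists of numbers $\mu_{jl}\in[0,L]$ and admissible maps $\Phi_{jl}$, $\Phi$ with values in $\mathbb R^N\times\mathcal S_N$, where $1\le j\le k$ and $1\le l\le L$. It starts from $z_0=g$. In round $j$ it computes the solutions $v_{jl}$ of (2.4) with

$$\mu=\mu_{jl},\qquad (b,\tau)(x)=\Phi_{jl}(x,z_{j-1}(x)),$$

and sets $z_j=(z_{j-1},(v_{jl},Dv_{jl})_l)$. It returns the approximate velocity and strain rate $(\widetilde u,\widetilde\gamma)(x)=\Phi(x,z_k(x))$.

**Definition 2.2** (Method). A method of depth $k$ and size $L$ selects a scheme during the computation. Once $z_j$ is known, $0\le j\le k$, it records $L$ numbers $\|\Psi_{jl}(\cdot,z_j)\|$, where the $\Psi_{jl}$ are real-valued admissible maps. Each choice of $\mu_{jl}$, $\Phi_{jl}$, $\Psi_{jl}$ or $\Phi$ is a prescribed continuous function of the numbers recorded before it.

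A method may depend in any way on $\Omega$, $\alpha$ and $k$, and its size may be arbitrarily large. Scalar products are available by polarization. The definition includes the augmented Lagrangian and FISTA* methods started from zero, as well as extrapolations from all past iterates with bounded continuous coefficient rules.

The semi-exact method of [3], with $\overline\eta=\eta_c=1$ and $u_0=0$, $\sigma_0=0$, reads

$$\begin{gathered}\gamma_j=S_{r_j-1}\big(\sigma_j+(r_j-1)Du_j\big),\qquad \sigma_{j+1}=\sigma_j+r_j(Du_{j+1}-\gamma_j),\\ \alpha\langle u_{j+1},w\rangle+\langle\sigma_{j+1},Dw\rangle=\langle g,Dw\rangle\quad\forall w\in V,\end{gathered}\tag{2.5}$$

where $S_t=(\partial F+t\,\mathrm{Id})^{-1}$ and $r_j\ge1$. The stress $\sigma_j$ is a Lipschitz function of $Du_1,\dots,Du_j$. Hence (2.5) is a method for every bounded continuous rule for $r_j$. The algorithm SEAR starts from some $r_0\ge1$ independent of the load and uses

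$$r_{j+1}=\max\Big(1,\min\Big(r_j+\frac34,\frac{\|\sigma_{j+1}-\sigma_j\|}{\|Du_{j+1}-Du_j\|}\Big)\Big).\tag{2.6}$$

This rule is continuous except when the ratio is $0/0$. In that case we allow any value of the ratio.

### 2.3. Main results

**Theorem 2.3** (Optimal dependence on the stiffness). *There exist constants $c,C>0$ and a field $\psi\in C_c^\infty(\Omega,\mathbb R^N)$ with $\|\psi\|=1$, depending only on $\Omega$, such that the following holds for all $\alpha\ge0$ and $k\ge1$.*

(i) *For every method of depth $k$, of any size, there is $g\in\mathcal G_\alpha$ such that*

$$s\,\big|\langle\widetilde u-u(g),\psi\rangle\big|\ge c\,\min\Big(1,\frac{\sqrt s}k\Big).\tag{2.7}$$

*The same holds for the iterate $\widetilde u=u_k$ of SEAR.*

(ii) *If $|g|\le2$, the iterates of (2.5) with $r_j=j+1$ and their mean $\overline u_k=\frac2{k(k+1)}\sum_{j=1}^kju_j$ satisfy*

$$s\|\overline u_k-u(g)\|\le C\frac{\sqrt s}k,\qquad\|Du_k-Du(g)\|\le\frac Ck.\tag{2.8}$$

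The output $\widetilde u=0$ has error $s\|u(g)\|\le1$ on $\mathcal G_\alpha$. The optimal worst-case error is therefore of order $\min(1,\sqrt s/k)$, both in $L^2$ and for the single average against $\psi$. This gives (1.3). Part (ii) follows from the energy inequality of [3], and is proved in Appendix A.

For the strain rate, the construction gives a bound that holds even if the scheme is chosen with full knowledge of the solution.

**Theorem 2.4** (Lower bound for the strain rate). *There is $c>0$, depending only on $\Omega$, with the following property. For all $\alpha\ge0$ and $k,L\ge1$ there is $g\in C_c^\infty(\Omega,\mathcal S_N)$ with $|g|\le2$ such that every scheme of depth $k$ and size $L$ satisfies $\|\widetilde\gamma-Du(g)\|\ge c/k$.*

**Remark 2.5.** The loads depend on $\alpha$, $k$ and the method (in Theorem 2.4, only on its size). They are smooth, but $f$ is uniformly bounded only in $W^{-1,\infty}$. The theorems do not exclude faster convergence for a fixed smooth load, as observed in [3].

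**Remark 2.6.** The definitions exclude linear problems whose coefficients follow the iterate pointwise. They therefore do not cover Newton methods, nor the algorithms SELC and SEARLC of [3].

## 3. Solves on laminated fields

### 3.1. Limit fields

Let $B=(B^i)$ be a finite-dimensional standard Brownian motion on $[0,3]$. We attach a unit vector $\xi_i\in\mathbb R^N$, called its direction, to each component. Time will represent the scale of an oscillation, and $\xi_i$ its wave direction.

A *limit field* is a function $Z$ of $x\in\Omega$ and of $B$, with $\|Z\|^2=\int_\Omega\mathbb E|Z|^2<\infty$. By the martingale representation theorem [11, Chapter V], there are unique square integrable predictable $H_i$ such that

$$Z=\mathbb EZ+\sum_i\int_0^3H_i\,dB^i.$$

Write $p\odot\xi=(p\otimes\xi+\xi\otimes p)/2$. For a unit vector $\xi$, let $\mathcal E(\xi)$ be the space of matrices $p\odot\xi$, with $p\perp\xi$ in the incompressible case. The orthogonal projection of $\mathcal S_N$ onto $\mathcal E(\xi)$ is

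$$P(\xi)A=2(A\xi)\odot\xi-\kappa\,(\xi\cdot A\xi)\,\xi\otimes\xi,\tag{3.1}$$

with $\kappa=2$ in the incompressible case and $\kappa=1$ otherwise. For a matrix-valued limit field we define

$$\mathcal PZ=\sum_i\int_0^3P(\xi_i)H_i\,dB^i.\tag{3.2}$$

This is an orthogonal projection. We call $Z$ *compatible* if $\mathcal PZ=Z$, and *equilibrated* if $\mathbb EZ=0$ and $\mathcal PZ=0$.

Suppose that $Y$ is a centered square integrable function of the increments of $B^i$ after time $t$, and that $H$ is a bounded matrix known at time $t$. Representing $Y$ as an integral against $B^i$ gives

$$\mathcal P(YH)=Y\,P(\xi_i)H.\tag{3.3}$$

### 3.2. Realization by oscillating fields

For $J\in\mathbb N$, list the increments of all components over the dyadic intervals of length $2^{-J}$ as $\Delta_1,\dots,\Delta_K$, with earlier intervals first. Let $i(l)$ be the component to which $\Delta_l$ belongs. We can write $\Delta_l=2^{-J/2}Q(y_l)$, where $Q$ is the Gaussian quantile function and $y$ is uniform on the torus $(\mathbb R/\mathbb Z)^K$.

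A *test field of level $J$* is a continuous function of $x\in\overline\Omega$ and of these increments, with polynomial growth. It is also a test field of every higher level. Bounded test fields are dense among limit fields.

For $\nu=(J,\lambda)$ with $\lambda\ge1$, and a test field $Y$ of level $J$, let $Y^\nu(x)$ be obtained by substituting

$$y_l=\lambda^l\,\xi_{i(l)}\cdot x\mod1.$$

For fixed $J$ we have

$$\|Y^\nu\|\to\|Y\|\qquad\text{as }\lambda\to\infty.\tag{3.4}$$

Indeed, for $m\in\mathbb Z^K\setminus\{0\}$ the frequency

$$\omega=2\pi\sum_lm_l\lambda^l\xi_{i(l)}\tag{3.5}$$

tends to infinity. By the Riemann–Lebesgue lemma, $(x,y(x))$ becomes equidistributed. Since $Q$ is continuous almost everywhere, and all moments of $Q(y_l(x))$ are bounded uniformly in $\lambda$, (3.4) follows.

We let first $\lambda$ and then $J$ tend to infinity. To avoid repeated extractions, we fix an ultrafilter containing all sets of the form $\{J\ge J_0,\ \lambda\ge\Lambda(J)\}$, and take limits in $\nu$ along it. These limits agree with the iterated limits when the latter exist. Every family in a compact set has a limit. Finitely many strict inequalities between limits hold simultaneously at some index $\nu$.

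For $z_\nu\in L^2(\Omega)$, we write $z_\nu\Rightarrow Z$ if for every $\epsilon>0$ there is a test field $Y$ with

$$\|Z-Y\|<\epsilon,\qquad\lim\|z_\nu-Y^\nu\|<\epsilon.$$

This convergence is linear. By (3.4), it implies convergence of norms and scalar products. For a deterministic $Z$, it is strong convergence in $L^2(\Omega)$.

**Lemma 3.1** (Transference).

(i) *For every limit field $Z$ there is a family $z_\nu\Rightarrow Z$.*

(ii) *If $z_\nu\Rightarrow Z$, and if admissible maps $\Phi_\nu$ of fixed size converge to $\Phi$, then $\Phi_\nu(\cdot,z_\nu)\Rightarrow\Phi(\cdot,Z)$.*

(iii) *Let $\mu_\nu\to\mu<\infty$ and $(b_\nu,\tau_\nu)\Rightarrow(b,\tau)$. Let $v_\nu$ solve (2.4) with data $(\mu_\nu,b_\nu,\tau_\nu)$, and let $v$ solve it with data $(\mu,\mathbb Eb,\mathbb E\tau)$. Then*

$$v_\nu\to v\ \text{ in }L^2,\qquad Dv_\nu\Rightarrow Dv+\mathcal P\tau.$$

*Proof.* For (i), take test fields $Y_J$ of level $J$ converging to $Z$, and set $z_{(J,\lambda)}=Y_J^{(J,\lambda)}$.

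For (ii), approximate $Z$ by a bounded test field $Y$. Then $\Phi(\cdot,Y)$ is a test field, and $\Phi_\nu(\cdot,Y^\nu)-\Phi(\cdot,Y^\nu)\to0$ uniformly. The Lipschitz bound controls the approximation errors.

For (iii), the solution operator of (2.4) is bounded, and is continuous in operator norm with respect to $\mu$. We may thus take $\mu_\nu=\mu$. The family $b_\nu$ converges to $\mathbb Eb$ weakly in $L^2$, hence strongly in the dual of $V$. The assertion is obvious for deterministic data. By linearity and density it remains to treat $b_\nu=0$ and $\tau_\nu=\tau^\nu$, where

$$\tau=H\,\big(B^i(t')-B^i(t)\big).$$

Here $t<t'$ are dyadic, and $H$ is a bounded test field involving only increments before $t$. Write $\xi=\xi_i$. By (3.3) it suffices to show, for each large fixed $J$, that

$$\|v_\nu\|+\|Dv_\nu-P(\xi)\tau^\nu\|\to0\qquad\text{as }\lambda\to\infty.\tag{3.6}$$

The field $\tau$ is a sum of terms $H\Delta_l$ with $i(l)=i$, in which $H$ depends only on $x$ and on variables preceding $y_l$. Since $\Delta_l$ is centered, every Fourier mode $m$ of such a term has its last nonzero entry at position $l$. By (3.4), we may truncate the Fourier series in $y$ and approximate its coefficients. This reduces (3.6) to the case

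$$\tau^\nu=\chi(x)Ae^{\mathrm i\omega\cdot x},\qquad\chi\in C_c^\infty(\Omega),\quad A\in\mathcal S_N,$$

where $|\omega|\to\infty$ and $\omega/|\omega|\to\pm\xi$ by (3.5). We split $A$ along $\mathcal E(\xi)$ and its orthogonal complement.

Suppose $A=p\odot\xi\in\mathcal E(\xi)$. In the unconstrained and incompressible cases respectively, set

$$w=\frac{\chi\,p\,e^{\mathrm i\omega\cdot x}}{\mathrm i\,\omega\cdot\xi},\qquad w=\frac{\operatorname{div}\big(\chi e^{\mathrm i\omega\cdot x}(p\otimes\xi-\xi\otimes p)\big)}{(\mathrm i\,\omega\cdot\xi)^2}.$$

Then $w\in V$, $\|w\|\to0$ and $\|Dw-\tau^\nu\|\to0$. The difference $v_\nu-w$ solves (2.4) with right-hand side $(-\mu w,\tau^\nu-Dw)$, which gives (3.6).

Suppose $P(\xi)A=0$. In the incompressible case we may subtract a multiple of the identity from $A$ without changing $v_\nu$. We can therefore assume $A\xi=0$ in both cases. Then $\operatorname{div}\tau^\nu=(A\nabla\chi+\mathrm i\chi A\omega)e^{\mathrm i\omega\cdot x}$ has $H^{-1}$ norm $O((1+|A\omega|)/|\omega|)$, which tends to zero. This again gives (3.6). ∎

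Applying (iii) with $\mu=0$ and $b=0$, we obtain

$$\sup_{w\in V,\ \|Dw\|\le1}|\langle\tau_\nu,Dw\rangle|\to0\qquad\text{if }\tau_\nu\Rightarrow\tau\text{ and }\tau\text{ is equilibrated}.\tag{3.7}$$

## 4. Two indistinguishable loads

### 4.1. Construction

Fix a ball $U$ with closure in $\Omega$, and a divergence-free $u^0\in C_c^\infty(\Omega,\mathbb R^N)$ such that

$$Du^0=E_*:=(e_2\otimes e_2-e_1\otimes e_1)/\sqrt2\qquad\text{in }U.$$

One can take $u^0=(\partial_2\Pi,-\partial_1\Pi,0,\dots,0)$, where $\Pi$ is a cutoff of $-x_1x_2/\sqrt2$. Fix also a nonzero $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$, and set

$$\psi=-\frac{\partial_2\chi}{\|\partial_2\chi\|}\,e_2,\qquad\ell(v)=\langle\chi\,e_2\otimes e_2,Dv\rangle=\|\partial_2\chi\|\,\langle v,\psi\rangle.\tag{4.1}$$

These objects depend only on $\Omega$.

The construction has two parameters, a small $\varepsilon\in(0,1]$ and an integer $M\ge4k+3$. We put

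$$\rho=\varepsilon/M,\qquad\varphi=\varepsilon/\sqrt s.\tag{4.2}$$

*The herringbone.* Let $\beta\in(0,\pi/4]$ satisfy $\sin2\beta=\varphi$. Define two orthonormal pairs and two unit shears by

$$\xi_\pm=\cos\beta\,e_1\pm\sin\beta\,e_2,\qquad n_\pm=-\sin\beta\,e_1\pm\cos\beta\,e_2,\qquad E_\pm=\sqrt2\,\xi_\pm\odot n_\pm .$$

A direct computation gives

$$E_\pm=\varphi E_*\pm\sqrt2\cos2\beta\ e_1\odot e_2,\qquad|e_2\otimes e_2-n_\pm\otimes n_\pm|=\sqrt2\sin\beta\le\varphi.\tag{4.3}$$

*The fluctuations.* Let $\xi_\pm(\theta)=\cos\theta\,\xi_\pm+\sin\theta\,n_\pm$ and $n_\pm(\theta)=-\sin\theta\,\xi_\pm+\cos\theta\,n_\pm$. Define

$$\Gamma_\pm(\theta)=\sqrt2\cos^2\theta\,E_\pm+\sin\theta\cos\theta\,(n_\pm\otimes n_\pm-\xi_\pm\otimes\xi_\pm).$$

Then $|\Gamma_\pm(\theta)|^2=2\cos^2\theta\le2$, and

$$\Gamma_\pm(0)=\sqrt2E_\pm,\qquad\Gamma_\pm(\theta)=\cot\theta\,\big(n_\pm\otimes n_\pm-n_\pm(\theta)\otimes n_\pm(\theta)\big)\quad\text{for }0<|\theta|\le\pi/2.\tag{4.4}$$

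We use two models. In the *first model*, $\Theta$ is the set of $\theta\in(-\pi/2,\pi/2]$ for which $2M\theta/\pi$ is an even integer. In the *second model* it is the set for which $2M\theta/\pi$ is an odd integer. Both sets have $M$ elements, and only the first contains $0$. When the two must be distinguished, primes refer to the second model.

In either model, the Brownian motion has the following components:

- $B^0$, with direction $e_1$;
- $B^+$ and $B^-$, with directions $\xi_+$ and $\xi_-$;
- $W^{\pm,\theta}$ for $\theta\in\Theta$, with directions $\xi_\pm(\theta)$.

The three unit time intervals generate the herringbone, the fluctuations and the layers:

$$I=\operatorname{sign}B^0(1),\qquad w^\theta(t)=W^{I,\theta}(1+t)-W^{I,\theta}(1)\quad(0\le t\le1),\qquad\zeta=\mathbf 1_{\{B^I(3)>B^I(2)\}}.$$

The sign $I$, the standard Brownian motion $(w^\theta)_\theta$ and the variable $\zeta$ are independent. The limit load is

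$$G=\zeta E_I+\frac X{\max(1,|X|)}\quad\text{in }U,\qquad X=\rho\sum_{\theta\in\Theta}\Gamma_I(\theta)\,w^\theta(1).\tag{4.5}$$

Outside $U$ we set $G=Du^0/|Du^0|$, with the value $0$ where $Du^0=0$. Thus $|G|\le2$.

In each model we choose $g_\nu\Rightarrow G$ with

$$g_\nu\in C_c^\infty(\Omega,\mathcal S_N),\qquad|g_\nu|\le2.\tag{4.6}$$

To do so, take the family of Lemma 3.1(i), project it pointwise onto the ball of radius $2$, and then cut off and mollify with an $L^2$ error at most $2^{-J}$.

### 4.2. What a scheme can compute

Let $\mathcal T_d$ be the space of real trigonometric polynomials in $2\theta$ of degree at most $d$. The sum of $e^{2\mathrm im\theta}$ over either set of angles vanishes for $0<|m|<M$. Since $4k+2<M$, it follows that

$$\sum_{\theta\in\Theta}p(\theta)^2=\frac M\pi\int_0^\pi p^2=\sum_{\theta\in\Theta'}p(\theta)^2\qquad\forall p\in\mathcal T_{2k+1}.\tag{4.7}$$

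Hence there is an orthogonal map $O:\mathbb R^\Theta\to\mathbb R^{\Theta'}$ sending $p|_\Theta$ to $p|_{\Theta'}$ for all these $p$.

We realize both models on one probability space by keeping $B^0,B^\pm$ and setting $W'^\pm=OW^\pm$. The process

$$W^\pm[p]=\sum_\theta p(\theta)W^{\pm,\theta},\qquad p\in\mathcal T_{2k+1},$$

is then the same in both models. For $d\le2k+1$, let $\mathcal F_d$ be the $\sigma$-algebra generated by the paths of $B^0$, $B^\pm$ and $W^\pm[p]$, $p\in\mathcal T_d$. The entries of $\Gamma_\pm$ belong to $\mathcal T_1$. Therefore $G=G'$, and this field is $\mathcal F_1$-measurable.

**Lemma 4.1** (Growth of the angular degree). *Apply one family of schemes of fixed size to $g_\nu$, and another to $g'_\nu$. Let $j\le k$, and assume that their first $j$ rounds have the same limiting parameters and maps. Then the two families of fields $z_j$ converge, each in its own model, to the same limit field $Z_j$. This field is $\mathcal F_{2j+1}$-measurable.*

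*Proof.* The case $j=0$ has just been checked. Pointwise maps preserve both equality and measurability. The term $v$ in Lemma 3.1(iii) is deterministic and depends only on expectations. It thus suffices to prove the following claim: if $\tau$ is $\mathcal F_d$-measurable with $d\le2k-1$, then $\mathcal P\tau=\mathcal P'\tau$, and this field is $\mathcal F_{d+2}$-measurable.

Take a basis $(p_m)$ of $\mathcal T_d$ that is orthonormal for (4.7). The processes $B^0$, $B^\pm$, $W^\pm[p_m]$ form a standard Brownian motion generating $\mathcal F_d$. Represent $\tau$ by stochastic integrals against this smaller Brownian motion.

The integrals against $B^0$ and $B^\pm$ are transformed identically in both models, and remain $\mathcal F_d$-measurable. By (3.2), an integral $\int H\,dW^\pm[p_m]$ is transformed into

$$\sum_\theta\int p_m(\theta)\,P(\xi_\pm(\theta))H\,dW^{\pm,\theta}.$$

By (3.1), the entries of $p_m(\theta)P(\xi_\pm(\theta))$ belong to $\mathcal T_{d+2}$. Each entry of this expression is therefore a sum of integrals of entries of $H$ against processes $W^\pm[p]$ with $p\in\mathcal T_{d+2}$. The polynomials and the processes are the same in both models. This proves the claim. ∎

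### 4.3. An approximate solution

Identity (4.4) shows that a fluctuation with $\theta\ne0$ can be balanced by a tension $n_I\otimes n_I$ along the layers. This tension is Gaussian, so we stop it to keep the layers $\{\zeta=0\}$ below the yield stress.

**Lemma 4.2** (Approximate solution). *For $\varepsilon$ below an absolute constant, in either model there are a number $\overline a\ge0$, a velocity $u^*=\overline a\varphi u^0$ and limit fields $G^*,\gamma^*,\sigma^*$ with the following properties.*

(i) *One has $\sigma^*\in\partial F(\gamma^*)$, the field $\gamma^*-Du^*$ is compatible, and $\sigma^*-G^*$ is equilibrated.*

(ii) *One has $|\sigma^*|\le1/2$ when $x\in U$ and $\zeta=0$.*

(iii) *In the first model $\rho/4\le\overline a\le\rho/3$. In the second model $\overline a=0$.*

(iv) *One has $\|G-G^*\|^2+\alpha\|u^*\|^2\le\rho^2\delta^2$, where $\delta$ depends only on $\varepsilon$ and $\Omega$, and $\delta\to0$ as $\varepsilon\to0$.*

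*Proof. Stopping times.* Split the nonzero angles into the blocks

$$\Theta_j=\{\theta\in\Theta\ ;\ 2^j\le2M|\theta|/\pi<2^{j+1}\},\qquad j\ge0.$$

Each block has at most $2^{j+1}$ elements, and $|\cot\theta|\le2M/(\pi2^j)$ on $\Theta_j$. Hence $q_j(t)=\rho\sum_{\Theta_j}\cot\theta\,w^\theta(t)$ is a Brownian motion with variance at most $\varepsilon^22^{-j}t$.

For $\theta\in\Theta_j$, let $T_\theta$ be the first time at which $|q_j|=2^{-j/4}/30$. In the first model, let $T_0$ be the first time at which $\sqrt2\rho|w^0|=1/30$. All these times are capped at $1$. The reflection principle gives

$$\sum_\theta\mathbb P(T_\theta<1)\le p_\varepsilon:=2e^{-1/(1800\varepsilon^2)}+\sum_{j\ge0}2^{j+2}e^{-2^{j/2}/(1800\varepsilon^2)}.\tag{4.8}$$

The number $p_\varepsilon$ is independent of $M$ and tends to $0$ with $\varepsilon$.

Let $a=\sqrt2\rho\,w^0(T_0)$ in the first model and $a=0$ in the second. Set

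$$q=\rho\sum_{\theta\ne0}\cot\theta\,w^\theta(T_\theta),\qquad Y=\rho\sum_{\theta\ne0}\cot\theta\ n_I(\theta)\otimes n_I(\theta)\,w^\theta(T_\theta).$$

Then $|a|\le1/30$, and $|q|\le7/30$ because $\sum_j2^{-j/4}<7$. By (4.4),

$$X^*:=\rho\sum_\theta\Gamma_I(\theta)w^\theta(T_\theta)=aE_I+q\,n_I\otimes n_I-Y.\tag{4.9}$$

*The fields.* Let $a_+=\max(a,0)$ and $\overline a=\frac12\mathbb Ea_+$. In $U$ we define

$$G^*=\zeta E_I+X^*,\qquad\gamma^*=\zeta a_+E_I,\qquad\sigma^*=(\zeta+a)E_I+2(1-\zeta)\,q\,n_I\otimes n_I.\tag{4.10}$$

Outside $U$ we take $\gamma^*=Du^*$ and $\sigma^*=G^*=G+Du^*$. Property (i) is clear there.

In $U$, if $\zeta=1$ then $\sigma^*=(1+a)E_I\in\partial F(a_+E_I)$. If $\zeta=0$ then $\gamma^*=0$ and $|\sigma^*|\le|a|+2|q|\le1/2$. This proves the inclusion and (ii).

Next we have, in $U$,

$$\gamma^*-Du^*=(\zeta-\tfrac12)a_+E_I+(\tfrac12a_+-\overline a)E_I+\overline a(E_I-\varphi E_*).$$

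The first two terms are compatible by (3.3), applied on the events $\{I=\pm\}$ to the components $B^\pm$ and $W^{\pm,0}$, whose direction is $\xi_\pm$. The third is compatible by (4.3) and (3.3), applied to $B^0$. In the second model all three terms vanish.

By (4.9),

$$\sigma^*-G^*=(1-2\zeta)\,q\,n_I\otimes n_I+Y.$$

Since $P(\xi)(n\otimes n)=0$ whenever $n\perp\xi$, the first term is equilibrated by (3.3), and $Y$ is equilibrated by (3.2). This proves (i).

*Estimates.* In the first model, $\mathbb E\,w^0(1)_+=(2\pi)^{-1/2}$ and $\mathbb E|w^0(1)-w^0(T_0)|^2\le p_\varepsilon$. Thus $\overline a/\rho$ tends to $1/(2\sqrt\pi)\in(1/4,1/3)$ as $\varepsilon\to0$, uniformly in $M$. This proves (iii).

The Itô isometry and (4.8) give

$$\mathbb E|X-X^*|^2\le2\rho^2\sum_\theta\mathbb E(1-T_\theta)\le2\rho^2p_\varepsilon .$$

Given $I$, the matrix $X$ is centered Gaussian with second moment at most $2M\rho^2=2\varepsilon\rho$. Hence $\mathbb E|X|^4\le12\varepsilon^2\rho^2$. The truncation in (4.5) changes $X$ by $(|X|-1)_+\le|X|^2/4$, whose mean square is at most $\varepsilon^2\rho^2$.

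Outside $U$ we have $|G-G^*|\le\varepsilon\rho|Du^0|$. Finally, $\alpha\varphi^2\le\varepsilon^2$ gives $\alpha\|u^*\|^2\le\varepsilon^2\rho^2\|u^0\|^2$. These four bounds prove (iv). ∎

### 4.4. The exact solutions

The velocity $u^*$ has size $\rho\varphi$. For large $\alpha$ this is much smaller than the error $\rho\delta$ in the load, so the usual stability estimate is not sufficient. We gain the missing factor from the dissipation in the rigid layers and from (4.3).

**Lemma 4.3** (Stability). *In either model, let $u_\nu=u(g_\nu)$. There is a family $\gamma_\nu\Rightarrow\gamma^*$ such that*

$$\lim\|Du_\nu-\gamma_\nu\|\le\rho\delta,\qquad\lim s\|u_\nu-u^*\|^2\le(1+\lambda_{min}^{-1})\rho^2\delta^2.\tag{4.11}$$

*Moreover,*

$$\lim|\ell(u_\nu-u^*)|\le|\Omega|^{1/2}\varphi\rho\delta+2\rho^2\delta^2.\tag{4.12}$$

*Proof.* Take $y_\nu\Rightarrow\gamma^*+\sigma^*$, and set $\gamma_\nu=S_1(y_\nu)$ and $\sigma_\nu=y_\nu-\gamma_\nu$. Then $\sigma_\nu\in\partial F(\gamma_\nu)$. Since $S_1$ is Lipschitz, $\gamma_\nu\Rightarrow\gamma^*$ and $\sigma_\nu\Rightarrow\sigma^*$. Take also $g^*_\nu\Rightarrow G^*$.

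Let $v_\nu$ solve (2.4) with $\mu=0$, $b=0$ and $\tau=\gamma_\nu$. Compatibility and Lemma 3.1(iii) give $v_\nu\to u^*$ in $L^2$ and $\|Dv_\nu-\gamma_\nu\|\to0$. Set

$$e_\nu=u_\nu-v_\nu,\qquad d_\nu=Du_\nu-\gamma_\nu,$$

so that $\|De_\nu-d_\nu\|\to0$.

Let $\widehat\sigma_\nu$ be a stress associated with $u_\nu$. By (2.2), $Du_\nu$ and $\widehat\sigma_\nu$ are bounded in $L^2$. Test (2.1) with $e_\nu$, and apply (3.7) to $\sigma_\nu-g_\nu^*$. This yields

$$\alpha\|e_\nu\|^2+\langle\widehat\sigma_\nu-\sigma_\nu,d_\nu\rangle=\langle g_\nu-g_\nu^*,d_\nu\rangle-\alpha\langle v_\nu,e_\nu\rangle+o(1).\tag{4.13}$$

We have pointwise

$$(\widehat\sigma_\nu-\sigma_\nu):d_\nu\ge|d_\nu|^2+(1-|\sigma_\nu|)_+|d_\nu|.$$

Where $|\sigma_\nu|\ge1$, this is the strong monotonicity of $\partial F$. Where $|\sigma_\nu|<1$, one has $\gamma_\nu=0$, and the inequality follows from $\widehat\sigma_\nu:Du_\nu=|Du_\nu|+|Du_\nu|^2$. Young's inequality in (4.13) and Lemma 4.2(iv) now give

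$$\lim\Big(\alpha\|e_\nu\|^2+\|d_\nu\|^2+2\int_\Omega(1-|\sigma_\nu|)_+|d_\nu|\Big)\le\rho^2\delta^2.\tag{4.14}$$

With the Poincaré–Korn inequality, this proves (4.11).

To prove (4.12), consider the test stress

$$\Sigma=\chi\,\big(e_2\otimes e_2+(1-2\zeta)\,n_I\otimes n_I\big).$$

By (3.3), the field $\Sigma-\chi\,e_2\otimes e_2$ is equilibrated. If $\zeta=1$ then $|\Sigma|\le\varphi$ by (4.3), and if $\zeta=0$ then $|\Sigma|\le2$. Lemma 4.2(ii) therefore gives

$$|\Sigma|\le\varphi+4(1-|\sigma^*|)_+.$$

Take a family converging to $\Sigma$, and project it pointwise onto the ball of radius $\varphi+4(1-|\sigma_\nu|)_+$. By Lemma 3.1(ii), the resulting family $\Sigma_\nu$ still satisfies $\Sigma_\nu\Rightarrow\Sigma$. By (3.7) and (4.1),

$$\ell(u_\nu-u^*)=\langle\Sigma_\nu,d_\nu\rangle+o(1).$$

Finally,

$$|\langle\Sigma_\nu,d_\nu\rangle|\le\varphi|\Omega|^{1/2}\|d_\nu\|+4\int_\Omega(1-|\sigma_\nu|)_+|d_\nu|,$$

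and (4.12) follows from (4.14). ∎

## 5. Proof of the lower bounds

### 5.1. The velocity

*Proof of Theorem 2.3(i).* Take $M=\max(4k+3,\lceil\sqrt s\rceil)$. Then $\rho\le\varphi$ and $M\le7\max(k,\sqrt s)$.

*The exact solutions are different.* In both models, (4.2) and (4.11) give

$$\lim s\|u_\nu\|\le\varepsilon^2\|u^0\|+(1+\lambda_{min}^{-1})^{1/2}\varepsilon\delta.\tag{5.1}$$

Since $\ell(u^0)=\frac1{\sqrt2}\int\chi$, Lemma 4.2(iii) and (4.12) give

$$\lim\ell\big(u(g_\nu)-u(g_\nu')\big)\ge\rho\varphi\Big(\frac1{4\sqrt2}\int\chi-2|\Omega|^{1/2}\delta-4\delta^2\Big).\tag{5.2}$$

Fix $\varepsilon$, depending only on $\Omega$, so small that the right-hand side of (5.1) is less than $1$ and the bracket in (5.2) is at least $\frac18\int\chi$. Then $g_\nu,g'_\nu\in\mathcal G_\alpha$ on a set of indices belonging to the ultrafilter. As $s\rho\varphi=\varepsilon^2\sqrt s/M$, we obtain

$$\lim s\,\langle u(g_\nu)-u(g'_\nu),\psi\rangle\ge3c\,\min\Big(1,\frac{\sqrt s}k\Big),\tag{5.3}$$

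with $c>0$ depending only on $\Omega$.

*The computed solutions have the same limit.* Run a given method on $g_\nu$ and on $g_\nu'$. Suppose that all choices made so far have the same limits in the two runs. By Lemmas 4.1 and 3.1(ii), the recorded numbers have the same finite limits. By continuity, so does the next choice.

By induction the two outputs converge to the same limit field, and $\langle\widetilde u,\psi\rangle$ has the same limit in both runs. By (5.3), in one of the runs the left-hand side of (2.7) has limit at least $\frac32c\min(1,\sqrt s/k)$. A suitable index $\nu$ gives (2.7).

*The case of SEAR.* Since $1\le r_j\le r_0+k$, each run is a scheme whose size is bounded independently of the load. The same induction applies unless, at some step $j$, both norms in (2.6) have limit zero. At the first such step this happens in both runs.

The pairs $(Du_j,\sigma_j)$ and $(Du_{j+1},\sigma_{j+1})$ then have a common limit $(\gamma,\sigma)$. By (2.5) it satisfies $\sigma\in\partial F(\gamma)$. Therefore $\gamma=S_{r-1}(\sigma+(r-1)\gamma)$ for every $r\ge1$, and $\|\gamma_{j+1}-Du_{j+1}\|\to0$ whatever the value of $r_{j+1}$.

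Subtracting two consecutive momentum equations in (2.5) gives, for $i\ge1$,

$$\|Du_{i+1}-Du_i\|\le\|\gamma_i-Du_i\|,\qquad\|\sigma_{i+1}-\sigma_i\|\le2r_i\|\gamma_i-Du_i\|.$$

By induction, all later increments tend to zero. Thus $u_k$ again has the same limit in both runs, and we conclude as before. ∎

**Remark 5.1.** Continuity of the rules can be dropped if the recorded numbers are subject to errors of any fixed positive size. It suffices to supply both runs with the common limits of these numbers, so that they make identical choices. In this sense (2.7) also holds for methods with arbitrary tests and restarts, in the worst case over the errors.

### 5.2. The strain rate

*Proof of Theorem 2.4.* Use the first model with $M=8k+6$. For each $\nu$, choose a scheme whose error for $g_\nu$ is within $2^{-J}$ of the infimum over all schemes of depth $k$ and size $L$. By compactness and Lemma 4.1, the outputs satisfy $\widetilde\gamma_\nu\Rightarrow Z$ for some $\mathcal F_{2k+1}$-measurable field $Z$. By (4.11),

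$$\lim\|\widetilde\gamma_\nu-Du(g_\nu)\|\ge\|Z-\gamma^*\|-\rho\delta.\tag{5.4}$$

The orthogonal complement of $\mathcal T_{2k+1}|_\Theta$ in $\mathbb R^\Theta$ has dimension $M/2$, and is invariant under cyclic shifts. Let $(b_\theta)$ be the projection onto it of the unit vector at $\theta=0$. Then $b_0=\sum_\theta b_\theta^2=1/2$.

For each sign, the process $\sum_\theta b_\theta W^{\pm,\theta}$ is independent of $\mathcal F_{2k+1}$. Hence the field

$$R=\mathbf 1_U\,\zeta E_I\sum_\theta b_\theta w^\theta(1)$$

is orthogonal to $Z$, and $\|R\|=|U|^{1/2}/2$. By (4.10), optional stopping and the bound $\mathbb Ea_+\ge\rho/2$,

$$\langle\gamma^*,R\rangle=\frac{|U|}4\,\mathbb E\big(a_+w^0(1)\big)=\frac{|U|\,\mathbb Ea_+^2}{4\sqrt2\,\rho}\ge\frac{|U|\rho}{16\sqrt2}.$$

Thus $\|Z-\gamma^*\|\ge|U|^{1/2}\rho/12$. Fix $\varepsilon$ so that $\delta<|U|^{1/2}/24$. By (5.4), for some $\nu$ every scheme has error at least $|U|^{1/2}\rho/24$. Since $\rho\ge\varepsilon/(14k)$, this proves the theorem. ∎

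### 5.3. Finite element approximation

Let $V_h\subset H_0^1(\Omega,\mathbb R^N)$ be finite-dimensional spaces. Assume that, as $h\to0$, every element of $V$ is a strong limit of elements of $V_h$, and every weak cluster point of elements of $V_h$ lies in $V$. These are the usual consistency properties of P1 elements, and of the discretely divergence-free spaces of stable Stokes elements.

**Corollary 5.2** (Fine meshes). *Replace $V$ by $V_h$ in (2.1), (2.4) and (2.5). For the loads given by Theorems 2.3(i) and 2.4, the lower bounds hold with constant $c/2$ for all sufficiently small $h$. The error is measured against the exact discrete solution.*

*Proof.* The discrete solutions minimize over $V_h$ the functional $\int_\Omega(\alpha|v|^2/2+F(Dv)-g:Dv)$. By the two assumptions, they converge weakly to $u(g)$ and the minimal values converge. Strong convexity gives strong convergence in $H^1_0$.

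In the same way, the Galerkin solutions of (2.4) converge strongly when their data converge. The map $(\Phi,z)\mapsto\Phi(\cdot,z)$ is continuous with values in $L^2$. By induction, the discrete run of a method converges to its continuous run. This includes SEAR, since a ratio $0/0$ in the continuous run would make $u_k$ exact, contrary to (2.7).

For Theorem 2.4, suppose that some schemes violate the bound along a sequence $h\to0$. A subsequence of these schemes converges, and its limit contradicts that theorem. ∎

**Remark 5.3.** For the P1/P0 semi-exact method, the primal-dual gap is at least half the square of the strain rate error [3, (2.73)]. Hence no parameter rule that keeps $r_0,\dots,r_{k-1}$ bounded in terms of $k$ and $\alpha$ gives a gap $o(k^{-2})$ uniformly over meshes and loads with $|g|\le2$. The rates that Bouchut and Maltese expect for SEAR [3, Section 5] would thus be optimal in $k$. We do not prove that SEAR attains them.

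## 6. Conclusion

For the Bingham law on any fixed domain of dimension at least two, the methods of Definition 2.2 have optimal worst-case error of order $\min(1,\sqrt{1+\alpha}/k)$ on $(1+\alpha)u$, over the loads $\mathcal G_\alpha$. The semi-exact method with linearly growing parameter and averaged output attains the order $\sqrt{1+\alpha}/k$. Within this class, adaptivity, memory and additional solves in each round can improve this worst-case guarantee only by a constant factor when $k\ge\sqrt{1+\alpha}$.

In particular, the $\alpha$-independent rate of the linear case does not extend to fluids with a yield stress. A bound uniform in the time step must either use stronger assumptions on the load, or use operations outside this class, such as solves with variable coefficients.

## Appendix A. The upper bound

We prove Theorem 2.3(ii). The argument is the energy estimate of [3, Theorem 2.6], in which we keep the zero order term.

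Let $(u,\sigma)$ solve (2.1). Write $e_j=u_j-u$, $\tau_j=\sigma_j-\sigma$, $r=r_j$ and

$$A=\tau_{j+1}-rDe_{j+1},\qquad A'=(r-1)De_j.$$

By (2.5), the field $\sigma_j+(r-1)Du_j-r\gamma_j$ is a subgradient of $|\cdot|$ at $\gamma_j$. The field $\sigma-Du$ is a subgradient at $Du$. Their difference is $A+A'$, while $r(\gamma_j-Du)=\tau_j-A$. Monotonicity gives

$$0\le2\langle A+A',\tau_j-A\rangle=\|\tau_j\|^2+\|A'\|^2-\|A\|^2-\|A+A'-\tau_j\|^2.$$

The momentum equations give $\langle\tau_{j+1},De_{j+1}\rangle=-\alpha\|e_{j+1}\|^2$. With $r=j+1$ we deduce

$$\|\tau_{j+1}\|^2+(j+1)^2\|De_{j+1}\|^2+2\alpha(j+1)\|e_{j+1}\|^2\le\|\tau_j\|^2+j^2\|De_j\|^2.$$

Summing and using (2.2), we obtain for every $k$

$$k^2\|De_k\|^2+2\alpha\sum_{j=1}^kj\|e_j\|^2\le\|\sigma\|^2\le9|\Omega|.$$

This gives the second bound in (2.8). By convexity it also gives

$$\alpha\|\overline u_k-u\|^2\le\frac{9|\Omega|}{k^2},\qquad\|D\overline u_k-Du\|\le\frac{6|\Omega|^{1/2}}k.$$

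Hence $s\|\overline u_k-u\|^2\le9|\Omega|(1+4/\lambda_{min})/k^2$, which is the first bound in (2.8). ∎
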